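# Non-Convex Compositional Kernel Learning: Global Convergence of an Improper Method and a Dichotomy for Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive kernel learning leads to non-convex compositional stochastic programs, for which existing methods guarantee only stationarity. We ask when the globally optimal value can be reached in polynomial time. Predictions are scalars in a fixed interval, labels range over a compact set, and the number of inner expectations is fixed. The learner is improper: it may return a randomized predictor outside the reproducing kernel Hilbert space (RKHS).

Call a label distribution *flat* if all predictions have the same expected loss under it. We show that an analytic loss with no flat distribution has an exact convex reformulation in the first $k$ powers of the prediction. The degree $k$ does not depend on the accuracy, the input dimension or the RKHS radius $B$. When this holds uniformly for the Lagrangians of a program, one pass over $T$ samples comes within $\tilde O((3B)^k/\sqrt T)$ of the global minimum. Conversely, a flat distribution that charges non-polynomial losses forces superpolynomial cost. This is unconditional for statistical query algorithms, and holds for all algorithms under the sparse parity hypothesis. For finite label sets and analytic inner maps we obtain a complete dichotomy.

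For squared loss with labels in $[-Y,Y]$, central-moment and softplus-semivariance risks are tractable for every risk weight $\eta>0$. The exact semivariance is tractable for $\eta\le 2/(Y+1)^2$, and hard for $\eta>2/((Y+1)(Y-3))$ when $Y\ge15$.

## I. Introduction

We study the minimization, over an RKHS, of objectives that depend nonlinearly on expected values. They arise when a learner controls the dispersion of its loss as well as the mean. Bedi, Koppel, Rajawat and Sanyal [1] developed a streaming method for this setting. One of their reasons for choosing kernels over neural networks was to avoid poor stationary points. However, the risk in their experiments penalizes central moments of the loss and is not convex, and for non-convex risks their guarantee is a small gradient. Stationarity is also the standard guarantee in finite dimensions [2]–[4], where global rates rest on convexity or similar structure [5].

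This leaves a basic question: *for which non-convex risks can a kernel learner match the globally optimal value at polynomial cost?*

Learning theory offers a partial answer for ordinary expected losses. One replaces the nonlinearity by a polynomial and learns in the RKHS of a power of the kernel [6], [7]. Uniform approximation of an analytic function to accuracy $\epsilon$ generally takes degree of order $\log(1/\epsilon)$, so the cost is $B^{O(\log(1/\epsilon))}$. Kernel omniprediction [8] gives $\sqrt T$ regret when the loss, composed with the comparators, already has bounded norm in an RKHS. Other approaches accept an approximation factor or a power of the optimal value [9], [10], or assume an oracle for non-convex optimization [11].

Our starting point is that uniform approximation is unnecessary. The polynomial must be accurate only near the best predictions for a given label distribution. Elsewhere, its error is paid for by the excess loss of predicting there. A fixed degree then suffices, unless the expected loss can be flat. Our contributions, under the standing assumptions of Section II, are as follows.

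- We give a one-pass improper method that converges to the global value of a compositional program at rate $\tilde O(T^{-1/2})$, provided its Lagrangians have polynomial certificates of fixed degree (Theorem 1).
- We construct such certificates for analytic losses that stay a relative distance $\varphi$ from flatness. The degree is $O(\log(1/\varphi))$ (Theorem 2). This order of the exponent is optimal for statistical query algorithms (Theorem 3).
- For finite label sets, we determine exactly which analytic inner maps are tractable for all Lipschitz outer functions (Theorem 4).
- We classify the risks of [1], apart from a narrow window of weights and small label ranges (Theorem 5). The non-convex moment risks are tractable. The semivariance, introduced there to obtain convexity, becomes hard just above an explicit weight at which it is still convex.

Several ingredients are borrowed. Lifting by powers of the kernel comes from [6], [7], and one-sided interpolation is classical in moment problems [12]. Lagrangian games with randomized predictors are used for functions of expectations in [13], [14]. Our lower bound follows the parity reduction of [7]; see [15] for related bounds on correlation with a sigmoid. What is new is the exact fixed-degree reformulation of non-polynomial losses, the flatness criterion with its converse, and the resulting classification of compositional risks.

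**Notation:** $I=[-1,1]$, and $\operatorname{osc}(u)=\max_Iu-\min_Iu$. A *loss* is a continuous function $c(a,y)$ of a prediction $a\in I$ and a label $y$. For a label distribution $q$, the conditional risk is $r_q(a)=\int c(a,y)\,q(dy)$. We call $q$ *flat* if $r_q$ is constant on $I$. A label is *polynomial* if $c(\cdot,y)$ is a polynomial on $I$.

## II. Non-Convex Compositional Programs in RKHS

Data $(x,y)$ arrive independently from an unknown distribution. The label set $\mathcal Y$ is a compact subset of a Euclidean space of fixed dimension. A *predictor* $\pi$ assigns to each input $x$ a distribution on $I$; an $I$-valued function is a special case. Let $\mathbb E_\pi$ average over $(x,y)$ and $a\sim\pi(\cdot|x)$. For an inner map $h$ with values in $\mathbb R^m$ and an outer function $\ell$, set

$$H(\pi)=\mathbb E_\pi[h(a,y)],\qquad J(\pi)=\mathbb E_\pi\big[\ell(a,y,H(\pi))\big].\tag{1}$$

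The predictor's own randomness thus counts toward its risk. For an RKHS $\mathcal H$ with kernel $\kappa$ and a radius $B\ge1$, the benchmark is

$$J_B^\star=\inf\{J(f):\ \|f\|_{\mathcal H}\le B,\ f(x)\in I\text{ almost surely}\}.\tag{2}$$

**Assumption 1.** $\kappa(x,x)\le1$ for all $x$.

**Assumption 2.** The map $h$ takes values in the unit ball, which can be arranged by rescaling. The function $\ell(a,y,g)$ is $L$-Lipschitz in $g$ on that ball, with $L\ge1$. Both $h$ and $\ell$ are Lipschitz in $(a,y)$, uniformly in $g$.

Neither function is assumed convex. Other prediction intervals reduce to $I$ by rescaling, which changes the constants below. The benchmark also covers the regularized problem of [1]: an $I$-valued minimizer of $J(f)+\frac\lambda2\|f\|^2_{\mathcal H}$ has squared norm at most $4\sup|\ell|/\lambda$.

**Example 1 (Risk-sensitive regression).** Let $l=l(a-y)$ be a regression loss. The risks considered in [1] are

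$$\mathbb El+\eta\sum_{j=2}^P\mathbb E(l-\mathbb El)^j,\tag{3}$$

$$\mathbb El+\eta\,\mathbb E(l-\mathbb El)_+^2,\tag{4}$$

and the variant of (4) in which $t_+$ is replaced by the softplus $b^{-1}\log(1+e^{bt})$. Each has the form (1) with $m=1$ and $h$ proportional to $l$.

We count arithmetic operations and evaluations of $\kappa,h,\ell$ at unit cost.

**Definition 1.** A family of programs is *tractable* if one algorithm, for every member, kernel, distribution, $B\ge1$ and $\epsilon\in(0,1)$, returns $\pi$ with $J(\pi)\le J_B^\star+\epsilon$ with probability at least $0.9$. It must use $O((B/\epsilon)^C)$ samples and operations, both to train and to predict. The constants depend only on the family.

Our lower bounds use two models. A *statistical query* (SQ) algorithm sees only expectations of $[-1,1]$-valued functions of $(x,y)$, each to within a tolerance $\tau$.

In the *$k$-sparse parity problem*, one receives pairs $(x,b)$ with $x$ uniform on $\{\pm1\}^d$. One must decide whether $b$ is an independent fair sign, or equals $\chi_S(x)=\prod_{i\in S}x_i$ flipped with probability $1/4$, for an unknown $S$ of size $k$. The *sparse parity hypothesis* says that there is no $C$ such that, for every $k$, this takes $O(d^C)$ operations. Known algorithms take $d^{\Omega(k)}$ operations [16].

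**Definition 2.** A program is *$k$-hard* if there is an $\epsilon>0$, independent of $d$, for which the following hold. The kernel is linear in dimension $d+3$, and $B^2=2d+4$.

1. An SQ algorithm that reaches accuracy $\epsilon$ with $M$ queries of tolerance $\tau$ has $M/\tau^2=\Omega(d^k)$.
2. Any algorithm that reaches accuracy $\epsilon$ at cost $t(d)$ solves $k$-sparse parity at cost $O(d\,t(d))$.

A family is *hard* if, for every $k$, some member is $k$-hard.

Under the hypothesis, a hard family is not tractable. Hardness applies to improper and randomized predictors too.

## III. Algorithm Development

### A. Removing the Composition

For a guess $g$ of the inner expectation and a multiplier $\nu$, define the Lagrangian loss

$$c_{g,\nu}(a,y)=\ell(a,y,g)+\langle\nu,h(a,y)-g\rangle.\tag{5}$$

Fix a ball or box $\mathcal N$ that contains $0$, lies in $\{\|\nu\|\le L\}$, and satisfies

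$$J(\pi)\le\max_{\nu\in\mathcal N}\mathbb E_\pi[c_{g,\nu}]\tag{6}$$

for every distribution, every $\pi$ and every $\|g\|\le1$. The ball of radius $L$ always works, since the right side then equals $\mathbb E_\pi\ell(a,y,g)+L\|H(\pi)-g\|$. We will search over $g$ on a grid and learn $\nu$ by gradient ascent. It remains to handle the non-convexity of (5) in $a$.

### B. Exact Convexification

**Definition 3.** A loss $c$ is *$(k,K)$-certifiable* if, for every finitely supported $q$, there are polynomials $P_y$ of degree at most $k$, with $|P_y|\le K$ on $I$, such that for all $a\in I$ and all $y$ in the support of $q$,

$$P_y(a)\le c(a,y),\qquad\sum_{y'}q_{y'}P_{y'}(a)\ge\min_Ir_q.\tag{7}$$

The polynomials may depend on $q$, and the algorithm never computes them. A polynomial loss is its own certificate. A differentiable convex loss has certificates of degree one: take the tangents at a minimizer of $r_q$.

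Let $\psi(a)=(a,a^2,\dots,a^k)$ and $G=2\cdot3^kK$. For $u\in\mathbb R^k$, define the surrogate

$$\check c(u,y)=\max_{\|p\|_\infty\le G}\ \min_{a\in I}\ \{c(a,y)+\langle p,u-\psi(a)\rangle\}.\tag{8}$$

It is convex in $u$, and $\check c(\psi(a),y)\le c(a,y)$. The next lemma shows that the relaxation loses nothing.

**Lemma 1.** *If $c$ is $(k,K)$-certifiable, then for every $u\in\mathbb R^k$ there is one distribution $\pi$ on $I$ such that*

$$\int c(a,y)\,\pi(da)\le\check c(u,y)\quad\text{for all }y\in\mathcal Y.\tag{9}$$

A *rounding* of $u$ is a finitely supported $\pi$ that satisfies (9) up to $\zeta=T^{-1/2}$. Appendix A proves the lemma. It also shows how to compute a rounding, and a $\zeta$-optimal $p$ in (8), by linear programs of size polynomial in $T$.

The algorithm learns $F=(F^1,\dots,F^k)$, where $F^j$ lies in the RKHS of the kernel $\kappa^j$ and stands in for $f^j$.

**Algorithm 1: Lifted compositional kernel learning**

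Let $\mathcal G$ be a $T^{-1/2}$-net of the unit ball of $\mathbb R^m$, of size $O(\sqrt{mT})^m$. Set $\alpha=B^k/(G\sqrt T)$ and $\beta=L/(2\sqrt T)$. For every $g\in\mathcal G$, on the same stream, start from $F_1=0$ and $\nu_1=0$. For $t=1,\dots,T$:

1. Let $\pi_t(\cdot|x)$ be the rounding of $F_t(x)$ for the loss $c_{g,\nu_t}$.
2. Observe $(x_t,y_t)$ and record
$$\lambda_t=\int\ell(a,y_t,g)\,\pi_t(da|x_t),\qquad e_t=\int h(a,y_t)\,\pi_t(da|x_t)-g.$$
3. Find a $\zeta$-optimal $p_t$ in (8) for $c_{g,\nu_t}$ at $(F_t(x_t),y_t)$. For each $j$, set $F^j_{t+1}=F^j_t-\alpha\,p_{t,j}\,\kappa(x_t,\cdot)^j$.
4. Let $\nu_{t+1}$ be the projection of $\nu_t+\beta e_t$ onto $\mathcal N$.

Give the run the score $S_g=\frac1T\sum_t\lambda_t+\max_{\nu\in\mathcal N}\langle\nu,\frac1T\sum_te_t\rangle$. Return the mixture $\hat\pi=\frac1T\sum_t\pi_t$ from a run of least score.

## IV. Convergence Analysis

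**Assumption 3.** Every $c_{g,\nu}$ with $\|g\|\le1$ and $\nu\in\mathcal N$ is $(k,K)$-certifiable.

**Theorem 1.** *Under Assumptions 1–3, let $\Lambda=\sup|\ell|+2L$. With probability at least $1-\delta$,*

$$J(\hat\pi)-J_B^\star\le\frac{2kK(3B)^k+4L+2}{\sqrt T}+4\Lambda\sqrt{\frac{2\log(6|\mathcal G|/\delta)}{T}}.\tag{10}$$

*For fixed $m,k,K$, the cost is polynomial in $T$ and $B$. In particular, the program is tractable.*

The proof is in Appendix A. The output uses $T$ kernel centers, whatever the input dimension.

Randomization can be removed when the inputs are diffuse, by the hashing device of [17]. Partition the inputs into cells of probability at most $\theta$, and give each cell an independent random seed. The resulting function $\hat f$ has $\mathbb E\|H(\hat f)-H(\hat\pi)\|^2\le\theta$. Hence $\mathbb EJ(\hat f)\le J(\hat\pi)+L\sqrt\theta$.

**Losses That Are Not Flat.** The central step is to verify Assumption 3 for losses that are neither convex nor polynomial. Let $\Omega$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Write $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$.

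**Theorem 2.** *Suppose $|c|\le\Lambda$ and $c(\cdot,y)=Q_y+u_y$ on $I$. Here $Q_y$ is a real polynomial of degree at most $D$, and $u_y$ is holomorphic on $\Omega$ with $\|u_y\|_\Omega\le\Lambda$. Suppose that for some $\varphi\in(0,1]$ and every finitely supported $q$,*

$$\operatorname{osc}(r_q)\ge\varphi\sum_yq_y\|u_y\|_\Omega.\tag{11}$$

*Then $c$ is $(k,2\Lambda)$-certifiable with $k\le C_\rho\,(1+D+\log(1/\varphi))$.*

See Appendix B for the proof. No condition is placed on the number or the degeneracy of the local minima of $r_q$.

**Losses That Are Flat.** For $t>0$ with $|a_0|+kt\le1$, define the $k$-th difference

$$\Delta u=\mathbb E\big[z_1\cdots z_k\,u(a_0+t(z_1+\dots+z_k))\big],\tag{12}$$

where the $z_i$ are independent fair signs.

**Theorem 3.** *Let $c$ be a loss, and consider the program $J(\pi)=\mathbb E_\pi c$.*

*(i) If some $q$ and some $k$-th difference satisfy $\operatorname{osc}(r_q)<\frac19\int|\Delta c(\cdot,y)|\,q(dy)$, then the program is $k$-hard.*

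*(ii) If a flat distribution gives positive mass to non-polynomial labels, then the program is hard.*

*(iii) The loss $c(a,y)=y/(2-a)+\theta a$, with $y=\pm1$ and $0<\theta\le1$, satisfies Theorem 2 with $\rho=2$, $D=1$ and $\varphi$ proportional to $\theta$. It is $k$-hard for every $k\ge2$ with $\theta<(3e)^{-k}/54$.*

The proof is in Appendix C. By (iii), the exponent of $B$ must grow like $\log(1/\varphi)$ for SQ algorithms, as it does in Theorems 1 and 2.

**The Dichotomy.** Let $\mathcal Y$ be finite, and let each $h_i(\cdot,y)$ be real analytic near $I$. These functions span a finite-dimensional space $V$. Let $N$ be a seminorm on $V$ that vanishes exactly on the polynomials in $V$. All such seminorms are equivalent.

**Theorem 4.**

*(i) In this setting, consider the family $J(\pi)=\ell(H(\pi))$, where $\ell$ ranges over all 1-Lipschitz functions with $\ell(0)=0$. The family is tractable if there is a $\varphi>0$ such that*

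$$\operatorname{osc}\Big(\sum_yq_y\langle\nu,h(\cdot,y)\rangle\Big)\ge\varphi\sum_yq_y\,N\big(\langle\nu,h(\cdot,y)\rangle\big)\quad\text{for all }q\text{ and }\nu.\tag{13}$$

*Otherwise it is hard, already for linear $\ell$.*

*(ii) A single loss with finitely many labels, real analytic in $a$ near $I$, is hard if some flat distribution charges a non-polynomial label. Otherwise it is tractable.*

*(iii) Let a single loss be real analytic near $I\times\mathcal Y$, with $\mathcal Y$ compact and no polynomial label. It is hard if it has a flat distribution, and tractable otherwise.*

See Appendix D for the proof. For fixed $m$, part (i) says that non-convex outer functions add no difficulty beyond that of linear ones.

For binary labels, part (ii) has a simple reading. The hard analytic losses are exactly the non-polynomial ones for which $\theta c(a,1)+(1-\theta)c(a,-1)$ is constant for some $\theta\in(0,1)$. These are weighted forms of the symmetric losses, such as the sigmoid loss, that are used for their tolerance to label noise [18].

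| Source | Objective | Guarantee | Cost |
|---|---|---|---|
| [1]–[3] | Non-convex compositional | Stationary point | Polynomial |
| Method of [6], [7] | One analytic loss | Global, improper | $B^{O(\log(1/\epsilon))}$ |
| Theorems 1, 2 | Compositional, Lagrangians satisfy (11) | Global, improper | $(B/\epsilon)^{O(1)}$ |
| Theorem 3 | Flat and non-polynomial | SQ lower bound | Superpolynomial |

*Table I. Guarantees for non-convex objectives. Exponents may depend on the objective.*

## V. Application to Risk-Sensitive Learning

We return to Example 1 with $\mathcal Y=[-Y,Y]$. Besides the squared loss, we treat three non-convex robust losses: Cauchy, $\log(1+t^2)$; Welsch, $1-e^{-t^2}$; and Geman–McClure, $t^2/(1+t^2)$.

**Theorem 5.**

*(i) For each of these four losses, and all fixed $Y>0$, $\eta\ge0$ and $P\ge2$, the moment risk (3) is tractable. For the squared loss, (10) holds with $k=2P$.*

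*(ii) For the squared loss and all fixed $Y,\eta,b>0$, the softplus variant of (4) is tractable.*

*(iii) For the squared loss, the semivariance risk (4) is tractable if $0\le\eta\le2/(Y+1)^2$. It is hard if $Y\ge15$ and $\eta>2/((Y+1)(Y-3))$.*

The proof is in Appendix E. The ratio of the two thresholds in (iii) tends to one as $Y$ grows.

The functional (4) is always convex in the random variable $l$. To conclude that it is convex in $f$, one also needs it to be monotone in $l$, and this holds up to the first threshold. Above the second threshold, the kink of the positive part can be combined with a flat distribution. The variance has no kink and the softplus smooths it, so both remain tractable.

The exponents in (i) and (ii) depend on the fixed parameters. Apart from the moment risk with squared loss, they come from a compactness argument and may be large. We report no experiments.

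## VI. Conclusion

For analytic losses on a bounded prediction interval, and in the settings of Theorem 4, flatness separates tractable improper kernel learning from hard. Away from flatness, a fixed number of moments of the prediction convexifies the problem exactly, and Lipschitz compositions with finitely many inner expectations remain tractable.

We have not classified non-analytic losses or vector-valued predictions, and we make no claim about returning a minimizer inside $\mathcal H$. Combining the lift with dictionary compression, as in [1], is a natural next step.

## Appendix A: Proofs of Lemma 1 and Theorem 1

We use Bernstein's inequality [19]: a polynomial of degree $k$ that is bounded by $K$ on $I$ is bounded by $K\rho^k$ on the ellipse with parameter $\rho$. The ellipse with $\rho=1+\sqrt2$ contains the unit disc. By Cauchy's estimate, the coefficients of such a polynomial are therefore at most $3^kK=G/2$ in absolute value.

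**Proof of Lemma 1.** Let $\bar u=\int\psi\,d\mu$ be a point of the convex hull of $\psi(I)$ nearest to $u$ in $\ell_1$, and let $d_0=\|u-\bar u\|_1$. By the minimax theorem, there is an $n$ with $\|n\|_\infty\le1$ and $\langle n,u-\psi(a)\rangle\ge d_0$ for all $a\in I$.

Fix a finitely supported $q$, and write its certificates as $P_y=p_{y0}+\langle p_y,\psi\rangle$. The vector $p=p_y+Gn/2$ is feasible in (8). Since $P_y\le c(\cdot,y)$,

$$\check c(u,y)\ge p_{y0}+\langle p_y,u\rangle+Gd_0/2\ge p_{y0}+\langle p_y,\bar u\rangle=\int P_y\,d\mu.$$

Averaging over $q$ and using (7) gives $\sum_yq_y\check c(u,y)\ge\min_Ir_q$. Equivalently,

$$\min_\pi\sum_yq_y\Big[\int c(a,y)\,\pi(da)-\check c(u,y)\Big]\le0.$$

The minimax theorem now gives a $\pi$ satisfying (9) on any prescribed finite set of labels. Each label's constraint defines a weakly closed subset of the compact set of distributions on $I$. Hence all the constraints can be met at once. ∎

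**Computation.** Let $c$ be $L_0$-Lipschitz in each of $a$ and $y$. Take $\zeta'$-nets $A\subset I$ and $\mathcal Y'\subset\mathcal Y$.

Restricting the minimum in (8) to $A$ gives a linear program. For every feasible $p$, this restriction raises the inner minimum by at most $(L_0+k^2G)\zeta'$. So the program's value $\check c_A$ and its maximizer are accurate to that amount.

Next, minimize $\max_{y\in\mathcal Y'}[\int c\,d\pi-\check c_A(u,y)]$ over distributions on $A$. This is again a linear program. Moving the distribution of Lemma 1 onto $A$ shows that its value is at most $L_0\zeta'$. Both $c$ and $\check c$ are $L_0$-Lipschitz in $y$, so the solution satisfies (9) up to $(4L_0+k^2G)\zeta'$.

Take this quantity equal to $\zeta/2$, and solve the programs to additive accuracy $\zeta/8$ by a fixed deterministic method. Their sizes are polynomial in $T$.

**Proof of Theorem 1.** Fix $f$ feasible in (2), and fix one run $g$. The function $f^j$ has norm at most $B^j$ in the RKHS of $\kappa^j$, because it is represented by the $j$-th tensor power of $f$. So $F^\star=(f,\dots,f^k)$ has squared norm at most $kB^{2k}$.

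Write $c_t=c_{g,\nu_t}$. The rounding property and the choice of $p_t$ give

$$\lambda_t+\langle\nu_t,e_t\rangle\le\check c_t(F_t(x_t),y_t)+\zeta\le c_t(f(x_t),y_t)+\langle p_t,F_t(x_t)-F^\star(x_t)\rangle+2\zeta.$$

Step 3 is online gradient descent on linear functions whose gradients have squared norm at most $kG^2$. Expanding $\|F_{t+1}-F^\star\|^2$ and summing yields

$$\sum_t\langle p_t,F_t(x_t)-F^\star(x_t)\rangle\le\frac{kB^{2k}}{2\alpha}+\frac{\alpha kG^2T}{2}=kGB^k\sqrt T.$$

Since $\|e_t\|\le2$, the same computation for step 4 gives $\sum_t\langle\nu-\nu_t,e_t\rangle\le2L\sqrt T$ for all $\nu\in\mathcal N$. Therefore

$$S_g\le\frac1T\sum_tc_t(f(x_t),y_t)+\frac{kGB^k+2L+2}{\sqrt T}.\tag{14}$$

We use Pinelis's inequality [20]. If Hilbert-space martingale differences have norm at most $b$, then their average over $T$ steps has norm at most $b\sqrt{2\log(2/\delta')/T}$ with probability at least $1-\delta'$. Take $\delta'=\delta/(3|\mathcal G|)$, and put $\xi=\sqrt{2\log(2/\delta')/T}$.

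Let $g^\star\in\mathcal G$ be nearest to $H(f)$. In that run, the conditional mean of $c_t(f(x_t),y_t)$ given the past is at most $J(f)+2L/\sqrt T$. Also $|c_t|\le\Lambda$. So (14) gives, with probability at least $1-\delta'$,

$$S_{g^\star}\le J(f)+\frac{kGB^k+4L+2}{\sqrt T}+2\Lambda\xi.$$

In every run, $\pi_t$ depends only on the past. Let $\bar\pi_g$ be that run's mixture. The averages of the conditional means of $\lambda_t$ and $e_t$ are then $\mathbb E_{\bar\pi_g}\ell(a,y,g)$ and $H(\bar\pi_g)-g$. Apply Pinelis's inequality to both, and then (6). With probability at least $1-2\delta'$,

$$J(\bar\pi_g)\le S_g+(2\sup|\ell|+2L)\xi\le S_g+2\Lambda\xi.$$

A union bound over $\mathcal G$ proves (10) with $J(f)$ in place of $J_B^\star$. Finally, let $J(f)$ decrease to $J_B^\star$. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $C,C_1,C_2$ and $c_0>0$ depend only on $\rho$. We first show that the excess risk dominates a nonnegative polynomial of low degree.

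**Lemma 2.** *Let $W\not\equiv0$ be bounded and holomorphic on $\Omega$, and nonnegative on $I$. Suppose $\max_IW\ge\xi\|W\|_\Omega$, where $0<\xi\le1/3$. Then there are $t_1,\dots,t_n\in I$, with $n\le C\log(1/\xi)$, such that on $I$*

$$W(a)\ge\xi^{C_1}\big(\max_IW\big)\,\Pi(a),\qquad\Pi(a)=\prod_{i=1}^n\Big(\frac{a-t_i}{2}\Big)^2.$$

*Proof.* Let $\chi$ map $\Omega$ conformally onto the unit disc. Choose $s_0<s<1$ with $\chi(I)\subset\{|z|\le s_0\}$. The function $U=W\circ\chi^{-1}/\|W\|_\Omega$ is bounded by $1$, and $|U(z_0)|\ge\xi$ at some $z_0\in\chi(I)$.

Let $z_1,\dots,z_n$ be the zeros of $U$ in $|z|\le s$, with multiplicity. Put $b_i(z)=(z-z_i)/(1-\bar z_iz)$ and $U_1=U/\prod_ib_i$. The maximum principle gives $|U_1|\le1$. Since $|b_i(z_0)|\le2s/(1+s^2)<1$, we obtain $n\le C\log(1/\xi)$.

The function $-\log|U_1|$ is nonnegative and harmonic on $|z|<s$, and is at most $\log(1/\xi)$ at $z_0$. By Harnack's inequality, $|U_1|\ge\xi^C$ on $|z|\le s_0$.

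Let $t_i$ be the point of $I$ nearest to $\chi^{-1}(z_i)$. The map $\chi^{-1}$ is Lipschitz on $|z|\le s$, so for $a\in I$,

$$|b_i(\chi(a))|\ge\tfrac12|\chi(a)-z_i|\ge c_0|a-t_i|\ge c_0\big((a-t_i)/2\big)^2.$$

Multiply these bounds, and use $c_0^n\ge\xi^C$ and $\|W\|_\Omega\ge\max_IW$. ∎

**Proof of Theorem 2.** Fix $q$. Put $n_y=\|u_y\|_\Omega$, $\bar n=\sum_yq_yn_y$ and $\omega=\operatorname{osc}(r_q)$. If $\bar n=0$, take $P_y=Q_y$. Otherwise $\omega\ge\varphi\bar n>0$.

*Step 1: a lower bound on the excess risk.* The function $W=r_q-\min_Ir_q$ is the sum of a polynomial of degree at most $D$ and a function of norm at most $\omega/\varphi$ on $\Omega$. The polynomial is bounded by $2\omega/\varphi$ on $I$. Bernstein's inequality gives $\|W\|_\Omega\le3\rho^D\omega/\varphi$. Lemma 2 with $\xi=\varphi/(3\rho^D)$ then gives

$$W\ge\xi^{C_1}\omega\,\Pi\ge\theta\,\bar n\,\Pi\quad\text{on }I,\qquad\text{where }\theta=\varphi\,\xi^{C_1}.\tag{15}$$

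*Step 2: approximation with error proportional to $\Pi$.* Let $T_j$ be the Chebyshev polynomial of degree $j\ge1$. Let $\tilde P_y$ be the Hermite interpolant of $u_y$ at the zeros of $\Pi T_j$, counted with multiplicity. It is real and has degree less than $2n+j$.

Let $\Gamma$ be the ellipse with parameter $\rho_1=\sqrt\rho$. Hermite's formula [19] states that for $a\in I$,

$$u_y(a)-\tilde P_y(a)=\frac1{2\pi i}\oint_\Gamma\frac{\Pi(a)T_j(a)}{\Pi(z)T_j(z)}\,\frac{u_y(z)}{z-a}\,dz.$$

On $\Gamma$ we have $|T_j|\ge(\rho_1^j-\rho_1^{-j})/2$ and $|\Pi|\ge(\operatorname{dist}(\Gamma,I)/2)^{2n}$. On $I$ we have $|T_j|\le1$. Hence

$$|u_y-\tilde P_y|\le C_2^{\,n+1}\rho_1^{-j}\,n_y\,\Pi\quad\text{on }I.$$

Both $n$ and $\log(1/\theta)$ are $O(\log(1/\xi))$. So some $j=O(\log(1/\xi))$ makes the right side at most $\theta n_y\Pi/2$.

*Step 3: the certificate.* Set $P_y=Q_y+\tilde P_y-\theta n_y\Pi/2$. Then

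$$0\le c(\cdot,y)-P_y\le\theta n_y\Pi\quad\text{on }I.$$

Since $\theta\le1$ and $\Pi\le1$ on $I$, we have $|P_y|\le2\Lambda$. Averaging over $q$ and using (15),

$$\sum_yq_yP_y\ge r_q-\theta\bar n\Pi\ge r_q-W=\min_Ir_q.$$

The degree is at most $\max\{D,2n+j\}=O(1+D+\log(1/\varphi))$, uniformly in $q$. ∎

## Appendix C: Proof of Theorem 3

**Part (i).** Write $\Delta_y=\Delta c(\cdot,y)$, $\gamma=\int|\Delta_y|\,q(dy)$ and $\omega=\operatorname{osc}(r_q)$. Both $\gamma$ and $\omega$ are weakly continuous in $q$, and $\omega<\gamma/9$ is strict. We may therefore assume that $q$ is finitely supported with rational weights.

Let $\sigma_y=\operatorname{sign}\Delta_y$ and $s_y=(\sum_{y'}q_{y'}\sigma_{y'}-\sigma_y)/4$. Then $|s_y|\le1/2$ and $\sum_yq_ys_y=0$. Since $|\sum_yq_y\Delta_y|=|\Delta r_q|\le\omega/2$,

$$\sum_yq_ys_y\Delta_y\le\omega/8-\gamma/4.$$

For $|S|=k$, let $\mathcal D_S$ draw $x$ uniformly from $\{\pm1\}^d$, and then draw $y$ with probability $q_y(1+s_y\chi_S(x))$. Let $\mathcal D_0$ draw $y\sim q$ independently of $x$.

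Use the linear kernel with unit feature vectors $(1/\sqrt2,\ x/\sqrt{2d},\ 0,\ 0)$. The function $f_S=a_0+t\sum_{i\in S}x_i$ takes values in $I$, and its squared norm is at most $2a_0^2+2dkt^2\le2d+2$.

Under $\mathcal D_S$, every predictor satisfies

$$\mathbb E_\pi c=\mathbb E_\pi r_q(a)+\mathbb E[\chi_S(x)b_\pi(x)],\qquad b_\pi(x)=\int\sum_yq_ys_yc(a,y)\,\pi(da|x).$$

For $f_S$, this is at most $\min r_q+9\omega/8-\gamma/4\le\min r_q-\gamma/8$. Consequently,

$$\mathbb E_\pi c\le\mathbb E_{f_S}c+\gamma/16\quad\Longrightarrow\quad\mathbb E[\chi_Sb_\pi]\le-\gamma/16.\tag{16}$$

We show that achieving the left side of (16) is hard in both senses of Definition 2.

*Statistical queries.* We use the Fourier argument of [21]. For a query $U$, the difference between its means under $\mathcal D_S$ and $\mathcal D_0$ is the Fourier coefficient at $S$ of the function $x\mapsto\sum_yq_ys_yU(x,y)$. This function is bounded by $1$. By Parseval's identity, the difference exceeds $\tau$ for at most $\tau^{-2}$ sets $S$.

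Fix the algorithm's random seed and answer each query by its mean under $\mathcal D_0$. These answers are valid for all but $M/\tau^2$ sets. By Parseval's identity again, the resulting output satisfies the right side of (16) for at most $(16\sup|c|/\gamma)^2$ sets. Success probability $0.9$ for every $S$ therefore requires

$$M/\tau^2\ge0.9\binom dk-(16\sup|c|/\gamma)^2=\Omega(d^k).$$

*Parity.* Given a parity sample $(x,b)$, draw $y$ with probability $q_y(1+2bs_y)$. This produces $\mathcal D_S$ in the planted case and $\mathcal D_0$ otherwise. Run the learner, and estimate $\mathbb E[b\,b_\pi(x)]$ on fresh samples. This mean is zero in the null case. In the planted case, it is at most $-\gamma/32$ whenever the learner succeeds. A number of samples independent of $d$ separates the two cases.

**Part (ii).** A continuous function whose $k$-th differences all vanish is a polynomial of degree less than $k$; to see this, mollify and let $t\to0$. By continuity, it suffices to check the countably many rational pairs $(a_0,t)$. So for every $k$, some difference has $\int|\Delta c(\cdot,y)|\,q(dy)>0$. Since $\operatorname{osc}(r_q)=0$, part (i) applies.

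**Part (iii).** Take $Q_y=\theta a$ and $u_y=y/(2-a)$, so that $\|u_y\|_\Omega\le4/3$. Oscillation is a norm on the span of $a$ and $1/(2-a)$. Hence $\operatorname{osc}(r_q)$ is at least a fixed multiple of $\theta$ for every $q$, which gives (11).

For uniform $q$, we have $\operatorname{osc}(r_q)=2\theta$. Take $a_0=0$ and $t=1/k$. For smooth $u$, the mean value theorem gives $\Delta u=t^ku^{(k)}(a')$ for some $a'\in I$. So for $k\ge2$,

$$|\Delta c(\cdot,y)|\ge k!\,k^{-k}3^{-k-1}\ge(3e)^{-k}/3.$$

Part (i) applies when $\theta<(3e)^{-k}/54$. ∎

## Appendix D: Proof of Theorem 4

**Part (i).** All functions in $V$ are bounded and holomorphic on a common ellipse $\Omega$. Write $V=V_0\oplus V_1$, where $V_0$ consists of the polynomials in $V$. Their degrees are at most some $D$. We may take $N(u)$ to be the $\Omega$-norm of the $V_1$-component of $u$.

The loss $c_{g,\nu}$ differs from $\langle\nu,h\rangle$ by a constant. So (13) gives (11), uniformly over $g$ and $\|\nu\|\le1$. Theorems 2 and 1 give tractability.

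Now suppose (13) fails, and fix $k$. The common kernel in $V$ of all $k$-th differences consists of polynomials. Since $V$ is finite-dimensional, finitely many differences $\Delta_1,\dots,\Delta_n$ have the same common kernel. Hence $N(u)\le C_k\sum_i|\Delta_iu|$ on $V$.

Choose $q$ and a unit vector $\nu$ that violate (13) with $\varphi=1/(9nC_k)$, and let $c=\langle\nu,h\rangle$. Then for some $i$,

$$\sum_yq_y|\Delta_ic(\cdot,y)|>9\operatorname{osc}(r_q).$$

By Theorem 3(i), the program with outer function $\langle\nu,\cdot\rangle$ is $k$-hard.

**Part (ii).** Hardness is Theorem 3(ii). Suppose instead that every flat distribution is supported on polynomial labels. We verify (13) with $h=c$, up to rescaling.

Given $q$, look for a flat distribution supported inside the support of $q$. If there is one, subtract its largest multiple that leaves a nonnegative measure. The support shrinks, so repeating this gives $q=q_0+q'$. Here $r_{q_0}$ is constant, $q_0$ charges only polynomial labels, and the support of $q'$ carries no flat distribution.

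There are finitely many possible supports, and the distributions on each form a compact set. So there is a $c_0>0$, independent of $q$, with

$$\operatorname{osc}(r_q)=\operatorname{osc}(r_{q'})\ge c_0\,q'(\mathcal Y).$$

On the other hand, $\sum_yq_yN(c(\cdot,y))\le q'(\mathcal Y)\max_yN(c(\cdot,y))$. This proves (13).

**Part (iii).** Hardness is again Theorem 3(ii). If no distribution is flat, then $\operatorname{osc}(r_q)$ is positive and continuous on the weakly compact set of all label distributions. It is therefore bounded below. By compactness, the functions $c(\cdot,y)$ extend to a common ellipse with a common bound. Apply Theorem 2 with $Q_y=0$, and then Theorem 1 with $h=0$ and $\mathcal N=\{0\}$. ∎

## Appendix E: Proof of Theorem 5

We work in the original units of $l$; the normalization in Assumption 2 only rescales $g$ and $\nu$.

**Parts (i) and (ii).** For (3), each $c_{g,\nu}$ is a polynomial in $l$ of positive degree with positive leading coefficient. When $\eta=0$, take $\mathcal N=\{0\}$ to ensure this. For the squared loss, $c_{g,\nu}$ has degree at most $2P$ in $a$ and is its own certificate.

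In all other cases, $c_{g,\nu}(a,y)$ is real analytic in all its variables, for all real $a$. By the compactness argument of Appendix D, applied to $(q,g,\nu)$, it suffices to show that no $r_q$ is constant on $I$. If one were, analyticity would make it constant on $\mathbb R$.

For the Cauchy loss and for the softplus risk, $r_q(a)\to\infty$ as $a\to\infty$. In the softplus case, this is because the quartic term dominates.

For the Welsch and Geman–McClure losses, $c_{g,\nu}(a,y)$ is a constant plus $v(a-y)$. Here $v$ is integrable, vanishes at infinity, and is not identically zero. A constant $r_q$ would force $v*q=0$, and so $\hat v\hat q=0$. But $\hat q$ is entire with $\hat q(0)=1$, so its zeros are isolated. Then $\hat v=0$, a contradiction.

**Part (iii), small $\eta$.** Since $0\le l\le(Y+1)^2$, we have $\mathbb E(l-\mathbb El)_+\le(Y+1)^2/4$. Hence $2\eta\,\mathbb E(l-\mathbb El)_+\le1$. The function $g\mapsto\mathbb E(l-g)_+^2$ is convex and nonincreasing, so

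$$J\le\mathbb E\big[l+\eta(l-g)_+^2\big]+(g-\mathbb El)_+.$$

Thus (6) holds with $\mathcal N=[-1,0]$. For these multipliers, $c_{g,\nu}=(1+\nu)l+\eta(l-g)_+^2-\nu g$ is convex and differentiable in $a$. Theorem 1 applies with $k=1$.

**Part (iii), large $\eta$.** We first reduce to an ordinary loss, and then construct a flat distribution for it. Define

$$R^2=\frac{(Y-1)^2+4}{2},\qquad\mu=\frac\eta2\big((Y-1)^2-4\big)-1,$$

$$c(a,y)=\eta\big((a-y)^2-R^2\big)_+^2-\mu(a-y)^2.\tag{17}$$

The hypotheses give $10\le R\le Y-1$ and $0<\mu<\eta R^2$.

*Step 1: reduction to (17).* Add two inputs $x_A$ and $x_B$ to the construction of Appendix C, with the last two coordinate vectors as their features. Give them the labels $1$ and $Y$, and probability $(1-w)/2$ each. With the remaining probability $w$, sample from $\mathcal D_S$.

Fix a predictor. Let $l_A\in[0,4]$ and $l_B\in[(Y-1)^2,(Y+1)^2]$ be its mean losses at the two new inputs. Let $\mathbb E'$ denote expectation on the $\mathcal D_S$ component. The overall mean loss is

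$$\bar l=(1-w)(l_A+l_B)/2+w\,\mathbb E'l.$$

For small $w$, it lies strictly between $4$ and $(Y-1)^2$. Jensen's inequality gives

$$J\ge\Psi_w(l_A,l_B):=\bar l+\frac{\eta(1-w)}2(l_B-\bar l)^2+\eta w\,\mathbb E'(l-\bar l)_+^2,$$

with equality if the prediction at $x_B$ is deterministic.

At $w=0$, we have $\Psi_0=(l_A+l_B)/2+\eta(l_B-l_A)^2/8$. Its derivative in $l_A$ is at most $-\mu/2$, and its derivative in $l_B$ is at least $1/2$. The derivatives of $\Psi_w$ differ from these by $O(w)$, uniformly over predictors. So for small $w$, the minimum of $\Psi_w$ is at $l_A=4$ and $l_B=(Y-1)^2$. These values are attained by predicting $-1$ at $x_A$ and $1$ at $x_B$.

At this point, $\bar l=R^2+w(\mathbb E'l-R^2)$. Expanding in $w$ gives

$$\min\Psi_w=K_w+w\,\mathbb E'c+O(w^2),$$

where $K_w$ and the implied constant do not depend on the predictor, on $S$ or on $d$.

Extend $f_S$ by these two predictions. Its squared norm is then at most $2d+4$. Every $\epsilon$-optimal predictor for (4) therefore satisfies

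$$\mathbb E'_\pi c\le\mathbb E'_{f_S}c+O(w)+\epsilon/w.$$

Choose a small rational $w$, and then $\epsilon$, so that the last two terms total at most $\gamma/16$. This is the left side of (16). Samples and queries for the mixture can be simulated from those for $\mathcal D_S$. It remains to find a flat distribution for (17) that charges non-polynomial labels.

*Step 2: a flat distribution.* Write $v=a+1\in[0,2]$. Let $\varrho$ be the continuous solution on $[0,2]$ of the Volterra equation

$$R^2\varrho(v)+3\int_0^v(R+v-s)\varrho(s)\,ds=3(R+2-v).\tag{18}$$

We claim that $\varrho>0$. It is positive at $0$. Up to a first zero, (18) gives $\varrho\le3(R+2)/R^2\le3.6/R$. At that zero, (18) would give

$$R^2\varrho\ge3R-3(2R+2)\cdot3.6/R>0,$$

a contradiction. Hence $0<\varrho\le3.6/R$, and $\int_0^2\varrho<1$.

Place mass $\varrho(s)\,ds$ at the label $y=s-1-R$, for $s\in[0,2]$. These labels contribute to the integral of $((a-y)^2-R^2)_+^2$ the amount

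$$\int_0^v(v-s)^2(v-s+2R)^2\varrho(s)\,ds=4(R+2)v^3-v^4.$$

To check this identity, note that both sides vanish at $0$ together with their first two derivatives. Equality of the third derivatives is (18).

Next place unit mass at the label $R+1$. It contributes $\big(v^2-2(R+2)v+4(R+1)\big)^2$. The cubic and quartic terms of the two contributions cancel, and their sum is

$$Ev^2-16(R+1)(R+2)v+\text{const},\qquad E=4(R+2)^2+8(R+1).$$

The vertex of this parabola lies in $(0,2)$. So the sum equals $E(a-a_1)^2$ plus a constant, for some $|a_1|<1$.

Finally, add one atom at a label $y_1$. Choose its mass and position so that the total mass is $Z=\eta E/\mu$ and the mean label is $a_1$. Since $Z>E/R^2>4$, this atom has mass greater than $Z-2>Z/2>2$. The first moment of the earlier labels lies in $[0,R+1]$. Hence

$$|y_1|\le2+(R+1)/2\le R-1.$$

So the new atom contributes nothing to the positive part in (17). All labels used lie in $[-Y,Y]$.

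The integral of (17) against this measure is $(\eta E-\mu Z)(a-a_1)^2$ plus a constant, and $\eta E=\mu Z$. After normalization, the measure is flat.

For $0<s<2$, the loss of the label $s-1-R$ has a jump in its second derivative at $a=s-1$. These labels are non-polynomial and have positive mass. Parts (ii) and (i) of Appendix C now supply the distributions $\mathcal D_S$ required in Step 1, for every $k$. ∎
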